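# The fractional Haemers bound as a zero-error capacity assisted by non-local correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of non-signalling correlations, made freely available to a sender and a receiver, defines a zero-error capacity for classical channels. We ask which functions arise in this way. For each field $\mathbb F$, a class is defined by a rank condition over $\mathbb F$ and shown to be closed under arbitrary adaptive wirings. With its assistance, the zero-error capacity of every finite classical channel is exactly the logarithm of the fractional Haemers bound over $\mathbb F$ of its confusability graph. If that graph is vertex-transitive, a single channel use already comes within two messages of the integer part of the bound. Intersections of these classes give a continuum of distinct assisted capacities. Finally, an obstruction is found: a point of the asymptotic spectrum of graphs can be the capacity of a product-closed class only if it is extreme in Vrana's convex parametrisation of the spectrum. In particular, every fractional Haemers bound is an extreme point.

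## I. Introduction

An upper bound in information theory is often best understood as the exact answer to an easier problem. Shannon bounded the zero-error capacity of a channel by a fractional packing number [1]. Cubitt, Leung, Matthews and Winter [2] showed that this bound becomes the capacity once sender and receiver share arbitrary non-signalling correlations. They defined an assisted capacity for *any* class of correlations, and studied three such resources: shared randomness, entanglement and the full non-signalling set.

The bound of Lovász [3] has related interpretations. Its integer part is the value of Beigi's relaxation of entanglement-assisted coding [4], as shown in [5]. Duan and Winter [6] obtained its logarithm by minimising a non-signalling assisted capacity over quantum channels with a given confusability graph. A recent preprint reports that entanglement itself does not always attain it [7].

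Haemers' rank bound [8] has a different character. It is not a convex relaxation, and it depends on the choice of a field, which plays no part in the description of a channel. Its fractional version, due to Blasiak [9], was proved multiplicative by Bukh and Cox [10]. These rank bounds have a known meaning as the *cost* of an optimal linear index code [9], [11]. We know of no earlier result that makes one of them the rate achievable over a noisy channel.

In this paper we reverse the usual question. Instead of fixing a class of correlations and seeking its capacity, we ask which functions are capacities of some class. We construct, for each field $\mathbb F$, a class $\mathrm{LIN}_{\mathbb F}$ that is closed under wirings and satisfies

$$C_0^{\mathrm{LIN}_{\mathbb F}}(\mathcal N)=\log\mathcal H_f(G(\mathcal N);\mathbb F)$$

for every finite classical channel $\mathcal N$.

## II. Overview

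This section fixes the basic notions, following [2]. An index of notation is given in the appendix. All alphabets are finite, and logarithms are to base 2.

A channel $\mathcal N(y|x)$ has inputs in $X$ and outputs in $Y$. Its *confusability graph* $G(\mathcal N)$ joins two inputs if they can produce the same output. In any graph we write $x\simeq x'$ if the two vertices are equal or adjacent. The confusability graph of $\mathcal N^{\otimes n}$ is the strong power $G(\mathcal N)^{\otimes n}$.

A *correlation* is a conditional distribution $P(s,o|a,b)$ that is non-signalling in both directions. Alice has input $a$ and output $s$, and Bob has input $b$ and output $o$. A *class* is a set of correlations closed under local operations. Examples are shared randomness $\mathrm{SR}$, shared entanglement $\mathrm{SE}$, and the set $\mathrm{NS}$ of all correlations.

**Definition 1.** For a class $\Omega$, let $c_0^\Omega(\mathcal N)$ be the largest $c$ for which some $P\in\Omega$ satisfies

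$$\sum_{x,y}P(x,\hat z|z,y)\,\mathcal N(y|x)=\delta_{z\hat z}\qquad\text{for all } z,\hat z\in[c].$$

We call such a $P$ a *code* with $c$ messages. If $\Omega$ is closed under products, the assisted zero-error capacity is

$$C_0^\Omega(\mathcal N)=\lim_{n\to\infty}\tfrac1n\log c_0^\Omega(\mathcal N^{\otimes n})=\sup_n\tfrac1n\log c_0^\Omega(\mathcal N^{\otimes n}).$$

Parties with free access to a class could combine its members in more elaborate ways than by taking products [12]. Our classes will be closed under all of the following combinations.

**Definition 2.** In a *wiring* of correlations $P_1,\dots,P_N$, where $N\ge0$, the parties also share a finitely valued random variable $\lambda$. Given $a$ and $\lambda$, Alice descends a decision tree. Each inner node names a correlation she has not yet used and an input to it, and has one child for each output of positive probability. Each leaf names her final output. Bob has trees of his own, and may use the correlations in a different order.

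Since outputs can be ignored, we assume that every path uses all $N$ correlations. Given $a,b,\lambda$, a pair of leaves is reached with probability $\prod_iP_i(s_i,o_i|a_i,b_i)$, the arguments being read off the two paths.

Local operations, products and convex combinations are all wirings.

**Definition 3** ([9], [10]). Let $G$ be a graph on $X$ and $\mathbb F$ a field. The *fractional Haemers bound* $\mathcal H_f(G;\mathbb F)$ is the infimum of $(\operatorname{rank}M)/r$ over all $r\ge1$ and all matrices $M=(M_{xx'})_{x,x'\in X}$ of $r\times r$ blocks over $\mathbb F$ such that $M_{xx}=I_r$, and $M_{xx'}=0$ whenever $x\not\simeq x'$.

We will use the theorem of Bukh and Cox [10] that $\mathcal H_f(\,\cdot\,;\mathbb F)$ is multiplicative under the strong product.

A finite field gives the same bound as its algebraic closure. Indeed, a matrix over the closure has its entries in an extension of some finite degree $j$. Replacing each entry by its $j\times j$ multiplication matrix multiplies both the rank and $r$ by $j$. We therefore replace finite fields by their closures in all that follows, and assume that $\mathbb F$ is infinite.

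### A. Structure of the paper

Section III defines $\mathrm{LIN}_{\mathbb F}$, proves that it is closed under wirings, and shows that it cannot beat the fractional Haemers bound. Section IV shows that the bound is attained (Theorem 12). The main step there is a construction from a generic matrix and its inverse, analysed by means of non-commutative rank.

One might expect that any multiplicative bound could be made into a capacity, simply by granting the parties the codes that attain it. This fails, because a code for one channel can be reused on another. Section V makes the obstruction precise, and also compares the new capacities with each other and with entanglement assistance. Some open questions are collected at the end.

## III. Linear correlations

### A. Bispaces and representations

Over a general field the role of an orthogonal projection is played by a pair of subspaces. Equip $\mathbb F^d$ with the bilinear form $\langle u,w\rangle=u^{\mathsf T}w$.

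A *bispace* in $\mathbb F^d$ is a pair of subspaces $S=(S^L,S^R)$. Its *rank* $\operatorname{rk}S$ is the rank of the form restricted to $S^L\times S^R$, and its *size* is $\|S\|=\dim S^L+\dim S^R$. Inclusions, sums, direct sums and tensor products are taken componentwise. We write $S\perp T$ if $\langle S^L,T^R\rangle=\langle T^L,S^R\rangle=0$. The largest bispace orthogonal to $S$ is

$$S^\perp=\big((S^R)^\perp,(S^L)^\perp\big).$$

Rank is monotone under inclusion and multiplicative under tensor products. If $S\perp S'$ or $T\perp T'$, then $S\otimes T\perp S'\otimes T'$. Pairwise orthogonal bispaces in $\mathbb F^d$ have a block diagonal Gram matrix, so

$$\sum_j\operatorname{rk}S_j=\operatorname{rk}\sum_jS_j\le d. \tag{1}$$

We also need the identity

$$\operatorname{rk}S=d-\|S^\perp\|+\operatorname{rk}S^\perp. \tag{2}$$

To check it, put $q=\dim\big(S^R\cap(S^L)^\perp\big)$. Then $\operatorname{rk}S=\dim S^R-q$ and $\operatorname{rk}S^\perp=\dim(S^L)^\perp-q$.

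A *representation* of a graph $G$ in $\mathbb F^k$ is a family of bispaces $(S_x)_{x\in X}$ with $S_x\perp S_{x'}$ whenever $x\not\simeq x'$. In these terms, $\mathcal H_f(G;\mathbb F)$ is the infimum of $k/r$ over representations with $\operatorname{rk}S_x\ge r\ge1$ for all $x$. In one direction, factor the matrix of Definition 3 through a space whose dimension is its rank. In the other, choose $r$ biorthogonal pairs of vectors in each $S_x$ and form their Gram matrix.

### B. The class

An *event* of a correlation $P$ is a pair $e=(a,s)$ with $P(s|a)>0$. Let $E$ be the set of events and $E_a$ the set of those with input $a$. An event leaves Bob with the conditional channel

$$P_e(o|b)=P(s,o|a,b)/P(s|a).$$

As in the appendix of [2], write $e\bowtie e'$ if there is an input $b$ for which $P_e(\cdot|b)$ and $P_{e'}(\cdot|b)$ have disjoint supports.

**Definition 4.** A *model* of $P$ of dimension $d\ge1$ is a family of bispaces $Q=(Q_e)_{e\in E}$ in $\mathbb F^d$ such that $Q_e\perp Q_{e'}$ whenever $e\bowtie e'$. A *test* is any family of bispaces $S=(S_e)_{e\in E}$ in some $\mathbb F^k$. The *score* of $Q$ on $S$ is

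$$\sigma(Q,S)=\frac1d\operatorname{rk}\sum_{e\in E}S_e\otimes Q_e .$$

The correlation $P$ belongs to $\mathrm{LIN}_{\mathbb F}$ if it has a set $\mathcal M$ of models, of possibly different dimensions, with two properties.

- **(L1)** For every input $a$ and test $S$, some $Q\in\mathcal M$ has $\sigma(Q,S)\ge\min_{e\in E_a}\operatorname{rk}S_e$.
- **(L2)** For any finite list of models $Q^{(j)}\in\mathcal M$ and tests $S^{(j)}$, some $Q\in\mathcal M$ has $\sigma(Q,S^{(j)})\ge\sigma(Q^{(j)},S^{(j)})$ for all $j$.

Condition (L1) says that, as far as rank can tell, the outcomes of each measurement resolve the identity. Condition (L2) allows several tests to be met at once.

**Remark 5.** Suppose there are idempotent matrices $\Pi_e$ over $\mathbb F$ with $\sum_{e\in E_a}\Pi_e=I$ for each $a$. Suppose also that $\Pi_e\Pi_{e'}=0$ whenever $e\bowtie e'$, and whenever $e\ne e'$ have the same input. Their row and column spaces form a model, and by (1) this single model satisfies (L1).

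In particular, $\mathrm{LIN}_{\mathbb C}$ contains every correlation in which Alice measures her half of a finite-dimensional maximally entangled state projectively. Proposition 7 below thus extends the theorem of Li and Zuiddam [13] that the complex fractional Haemers bound limits such codes.

### C. Closure under wirings

**Proposition 6.** Every wiring of correlations in $\mathrm{LIN}_{\mathbb F}$ belongs to $\mathrm{LIN}_{\mathbb F}$. In particular, $\mathrm{LIN}_{\mathbb F}$ is a class, it is convex and closed under products, and it contains $\mathrm{SR}$.

**Proof.** Let $P$ be a wiring of $P_1,\dots,P_N$, and let $\mathcal M_i$ be a set of models of $P_i$ satisfying (L1) and (L2). Fix a value of $\lambda$ with positive probability, so that Alice has one tree for each input. A leaf $\ell$ of one of these trees determines an event $e_i(\ell)$ of each $P_i$, and an event $e(\ell)$ of $P$.

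Given models $Q^i\in\mathcal M_i$ of dimensions $d_i$, put

$$Q_e=\sum_{\ell:\,e(\ell)=e}\ \bigotimes_{i=1}^NQ^i_{e_i(\ell)}. \tag{3}$$

An empty sum is the zero bispace, and an empty tensor product is $(\mathbb F,\mathbb F)$. Let $\mathcal M$ consist of all the families (3). We check the three requirements.

*Each family is a model.* Suppose that two leaves $\ell,\ell'$ satisfy $e_i(\ell)\bowtie e_i(\ell')$ for no $i$. Take any input $b$ and descend Bob's tree for $b$ and $\lambda$. At a node that uses $P_i$, choose an output with positive probability given $e_i(\ell)$ and also given $e_i(\ell')$. The leaf reached can occur together with $\ell$ and together with $\ell'$. Its final output therefore lies in the supports of both $P_{e(\ell)}(\cdot|b)$ and $P_{e(\ell')}(\cdot|b)$.

Hence $e(\ell)\bowtie e(\ell')$ implies $e_i(\ell)\bowtie e_i(\ell')$ for some $i$, and the corresponding tensor products in (3) are orthogonal.

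*Condition (L2).* For $I\subseteq[N]$, consider functions of the tuple $(Q^i)_{i\in I}$ of the form

$$\Big(\prod_{i\in I}d_i\Big)^{-1}\operatorname{rk}\sum_{(e_i)_{i\in I}}T_{(e_i)}\otimes\bigotimes_{i\in I}Q^i_{e_i}, \tag{4}$$

where the $T_{(e_i)}$ are fixed bispaces. We claim:

$(*)$ If finitely many such functions are each evaluated at a tuple of their own, there is a single tuple at which none of them is smaller.

When every model except the $i$-th is held fixed, (4) is a positive multiple of the score of $Q^i$ on some test. By (L2) for $\mathcal M_i$, we can therefore give all the tuples the same $i$-th entry without lowering any value. Doing this for each $i$ in turn proves $(*)$. The score of (3) on any test has the form (4), so $\mathcal M$ satisfies (L2).

*Condition (L1).* Fix an input $a$ and a test $S$, and let $r=\min_{e\in E_a}\operatorname{rk}S_e$. For a node $v$ of the tree for $a$, let $I_v$ index the correlations still unused on arrival at $v$, and put

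$$T_v=\sum_{\ell\text{ at or below }v}S_{e(\ell)}\otimes\bigotimes_{i\in I_v}Q^i_{e_i(\ell)} .$$

We show, working up from the leaves, that some choice of $(Q^i)_{i\in I_v}$ gives

$$\operatorname{rk}T_v\ge r\prod_{i\in I_v}d_i .$$

At a leaf this holds by the definition of $r$. Now let $v$ use $P_j$ with input $a_j$. Its children $v_e$ correspond to the events $e$ of $P_j$ with that input, and they all have the same set $I_v\setminus\{j\}$. By induction and $(*)$, one choice of models on this set serves all the children. Up to the order of tensor factors,

$$T_v=\sum_eT_{v_e}\otimes Q^j_e .$$

Condition (L1) for $\mathcal M_j$, applied to the test formed by the $T_{v_e}$, supplies the required $Q^j$.

At the root, $T_v\subseteq\sum_eS_e\otimes Q_e$, and so $\sigma(Q,S)\ge r$. ∎

### D. The upper bound

**Proposition 7.** For every channel $\mathcal N$,

$$c_0^{\mathrm{LIN}_{\mathbb F}}(\mathcal N)\le\mathcal H_f(G(\mathcal N);\mathbb F).$$

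**Proof.** Let $P\in\mathrm{LIN}_{\mathbb F}$ be a code with $c$ messages. Consider events $(z,x)$ and $(z',x')$ with $z\ne z'$ and $x\simeq x'$. Some channel output $y$ is possible from both $x$ and $x'$. On input $y$, Bob must obtain $z$ after the first event and $z'$ after the second. Thus $(z,x)\bowtie(z',x')$.

Let $(S_x)$ be a representation of $G(\mathcal N)$ in $\mathbb F^k$ with all ranks at least $r$. For each message $z$, take the test that assigns $S_x$ to the event $(z,x)$ and zero to events with other inputs. By (L1) and (L2) there is one model $Q$, of dimension $d$ say, for which each of the bispaces

$$T_z=\sum_{x:\,(z,x)\in E}S_x\otimes Q_{(z,x)}$$

has rank at least $rd$.

Let $z\ne z'$. If $x\simeq x'$ then $Q_{(z,x)}\perp Q_{(z',x')}$, and otherwise $S_x\perp S_{x'}$. Hence $T_z\perp T_{z'}$, and (1) gives $crd\le kd$. ∎

## IV. Attaining the bound

### A. List correlations

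The codes we use are those behind the non-signalling coding theorem of [2], applied to the cliques of the graph. We leave some slack in them, so that they have as few zeroes as possible.

Let $G$ be a graph on $X$, let $c\ge2$, and let $\mu$ be a distribution on $X$ of full support with $\mu(J)<1/c$ for every clique $J$. The associated *list correlation for $(G,c)$* takes a message $z\in[c]$ from Alice and a clique $J$, possibly empty, from Bob:

$$L(x,\hat z|z,J)=\mu(x)\cdot\begin{cases}\delta_{z\hat z}&\text{if }x\in J,\\[4pt]\dfrac{1/c-\mu(J)\,\delta_{z\hat z}}{1-\mu(J)}&\text{if }x\notin J.\end{cases}$$

Its marginals are $\mu(x)$ and $1/c$, so it is non-signalling. It yields a code with $c$ messages for any channel with confusability graph $G$. Alice sends $x$, and Bob inputs the clique $\{x:\mathcal N(y|x)>0\}$.

If $x\notin J$, every value of $\hat z$ has positive probability. Consequently

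$$(z,x)\bowtie(z',x')\iff z\ne z'\ \text{ and }\ x\simeq x'. \tag{5}$$

Our task is to find models of $L$ when all we know is that $G$ has no efficient representation.

### B. A dimension inequality

In this subsection and the next, $G$ is vertex-transitive, with vertex set $X$ of size $m$, and $h=\mathcal H_f(G;\mathbb F)$. For a family of bispaces $S=(S_x)_{x\in X}$ we use the averages

$$\|S\|=\frac1m\sum_x\|S_x\|,\qquad\operatorname{rk}S=\frac1m\sum_x\operatorname{rk}S_x .$$

The following lemma is a linear counterpart of an inequality in Zhu's proof of the fractional Hedetniemi conjecture [14], which bounds the weight of the neighbourhood of an independent set from below. The idea of using that neighbourhood to pay for a loss, which underlies Proposition 11, also comes from Zhu's proof.

**Lemma 8.** Every representation $R$ of the vertex-transitive graph $G$ in $\mathbb F^k$ satisfies

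$$\|R\|+(h-2)\operatorname{rk}R\le k.$$

**Proof.** Replacing $R_x$ by $\bigoplus_{g\in\operatorname{Aut}G}R_{gx}$ gives a representation and multiplies both sides by $|\operatorname{Aut}G|$. So we may assume that

$$\dim R_x^L=\alpha,\qquad\dim R_x^R=\beta,\qquad\operatorname{rk}R_x=\rho$$

for all $x$. Regard the left and right subspaces as lying in two $k$-dimensional spaces $V^L,V^R$ with a non-degenerate pairing. A choice of dual bases identifies any such pair with the standard one.

Suppose $\alpha>\rho$. Then each space $K_x=\{u\in R_x^L:\langle u,R_x^R\rangle=0\}$ is non-zero. Since $\mathbb F$ is infinite, there is a $w\in V^R$ with $\langle K_x,w\rangle\ne0$ for every $x$. Replace $V^L$ by $w^\perp$ and $V^R$ by $V^R/\mathbb Fw$. Replace $R_x^L$ by $R_x^L\cap w^\perp$, and $R_x^R$ by its image in the quotient.

The result is again a representation, and $k$ and $\alpha$ have each dropped by one. The number $\beta$ is unchanged, because $w\notin R_x^R$. The number $\rho$ is unchanged, because $R_x^L=(R_x^L\cap w^\perp)+K_x$.

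Repeat this until $\alpha=\rho$, and then do the same on the right. In terms of the original parameters, we obtain a representation with all ranks equal to $\rho$ in dimension $k-\alpha-\beta+2\rho$. This dimension is at least $h\rho$, by the definition of $h$ if $\rho\ge1$ and trivially if $\rho=0$. ∎

For any family $S$ of bispaces in $\mathbb F^k$, define

$$\kappa(S)=\max\big\{\|R\|:\ R\text{ is a representation of }G,\ R_x\subseteq S_x\text{ for all }x\big\}.$$

Put $\Gamma(x)=\{x':x'\not\simeq x\}$, and define the family $S^\circ$ by

$$S^\circ_x=\Big(\sum_{x'\in\Gamma(x)}S_{x'}\Big)^{\perp}.$$

**Lemma 9.** Let $h\ge2$. Suppose that $\dim S_x^L=\dim S_x^R=\operatorname{rk}S_x=r$ for all $x$, and put $\delta=\kappa(S)-r$. Then $\delta\ge0$ and

$$k-\kappa(S^\circ)\ge r+(h-3)\delta .$$

**Proof.** The family $(S_x^L,0)$ is a representation of size $r$, so $\delta\ge0$.

Let $R\subseteq S$ and $T\subseteq S^\circ$ be representations attaining $\kappa(S)$ and $\kappa(S^\circ)$. For $x\not\simeq x'$ we have $T_x\perp S_{x'}$, and hence $T_x\perp R_{x'}$. Therefore $R+T$ is a representation. We bound its size and rank from below.

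The family $(R_x^L\cap T_x^L,\ S_x^R)$ is contained in $S$. It is a representation, again because $T_x\perp S_{x'}$ for $x\not\simeq x'$. Its size is thus at most $r+\delta$, so the average dimension of $R_x^L\cap T_x^L$ is at most $\delta$. The same holds on the right. It follows that

$$\|R+T\|\ge\|R\|+\|T\|-2\delta=r-\delta+\kappa(S^\circ).$$

The pairing between the $r$-dimensional spaces $S_x^L$ and $S_x^R$ is non-degenerate, so $\operatorname{rk}R_x\ge\|R_x\|-r$. Averaging gives

$$\operatorname{rk}(R+T)\ge\operatorname{rk}R\ge\delta .$$

Lemma 8, applied to $R+T$, now yields $r-\delta+\kappa(S^\circ)+(h-2)\delta\le k$. ∎

### C. Generic models

The quantity $\kappa$ is connected to scores by the min-max theorem for non-commutative rank. The statement below combines the formula of Fortin and Reutenauer [15] with the description of non-commutative rank by blow-ups [16]; for the latter see also [17, Lemma 1.8].

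**Theorem 10** ([15], [16]). Let $B_1,\dots,B_q$ be bilinear forms on $V\times W$, where $V$ and $W$ are finite-dimensional spaces over an infinite field. Let $\nu$ be the maximum of $\dim V_0+\dim W_0$ over subspaces $V_0\subseteq V$ and $W_0\subseteq W$ such that every $B_i$ vanishes on $V_0\times W_0$. Then there are $t\ge1$ and $t\times t$ matrices $A_i$ with

$$\operatorname{rank}\sum_iB_i\otimes A_i=t\,(\dim V+\dim W-\nu).$$

**Proposition 11.** Let $G'$ be a graph with a vertex-transitive induced subgraph $G$, and let $c$ be an integer with $2\le c\le\mathcal H_f(G;\mathbb F)-2$. Then list correlations for $(G',c)$ exist, and all of them belong to $\mathrm{LIN}_{\mathbb F}$.

**Proof.** We keep the notation $X,m,h$ for $G$. Note that $h\ge4$.

*(1) Existence.* For a clique $J$ of $G$, assign $(\mathbb F,\mathbb F)$ to the vertices of $J$ and zero to the others. This is a representation in $\mathbb F^1$, so Lemma 8 gives $|J|/m\le1/h<1/c$. Any full-support distribution on the vertices of $G'$ that is close enough to the uniform distribution on $X$ can therefore serve as $\mu$.

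*(2) The models.* For $t\ge1$, write $\mathbb F^{mt}=\bigoplus_{x\in X}U_x$, where the $U_x$ are coordinate subspaces of dimension $t$. Let $\mathcal A_t$ be the vector space of $mt\times mt$ matrices whose block $A_{xx'}$ vanishes whenever $x\simeq x'$.

Since $h>1$, the graph $G$ is not complete, so its complement is regular of positive degree. By Hall's theorem there is a permutation $\pi$ of $X$ with $\pi(x)\not\simeq x$ for all $x$. Hence $\mathcal A_t$ contains invertible matrices.

For $A\in\mathcal A_t$ define two families of bispaces, the second only when $A$ is invertible:

$$D_x=(U_x,\ AU_x),\qquad\widehat D_x=\sum_{x'\in\Gamma(x)}\big(A^{-\mathsf T}U_{x'},\ U_{x'}\big).$$

Let $x\simeq x'$. Then $D_x\perp D_{x'}$, because $A_{xx'}=A_{x'x}=0$. Also $\widehat D_x\perp D_{x'}$, because $\langle A^{-\mathsf T}u,Aw\rangle=\langle u,w\rangle$ and $x'\notin\Gamma(x)$.

For invertible $A$ and $x\in X$, define a bispace in $\mathbb F^{cmt}$ by

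$$Q^A_{(z,x)}=D_x\oplus\cdots\oplus\widehat D_x\oplus\cdots\oplus D_x ,$$

with $c$ summands, of which the $z$-th is $\widehat D_x$. For vertices $x$ of $G'$ outside $X$, let $Q^A_{(z,x)}$ be zero. If $z\ne z'$, then in each position at least one of $Q^A_{(z,x)}$ and $Q^A_{(z',x')}$ has a summand without a hat. So they are orthogonal when $x\simeq x'$, and by (5), $Q^A$ is a model.

Let $\mathcal M$ consist of the $Q^A$ for all $t$ and all invertible $A\in\mathcal A_t$.

*(3) Condition (L2).* Consider conditions on $A$ of either of the forms

$$\sigma(Q^A,S)\ge\gamma,\qquad\frac1{mt}\operatorname{rk}\sum_xT_x\otimes D_x\ge\gamma,$$

where $S$, $T$ and $\gamma$ are fixed. We claim that finitely many such conditions, each satisfied by some matrix for some $t$, are all satisfied by one invertible matrix.

Replacing $A$ by $A\otimes I_j$ multiplies $t$ and all the ranks by $j$, so we may take a common $t$. Each condition then bounds from below the rank of a Gram matrix whose entries are polynomials in the entries of $A$ and, for the first form, of $A^{-1}$. It therefore defines a non-empty Zariski open subset of $\mathcal A_t$. So does invertibility. Over an infinite field, finitely many such subsets of a vector space have a common point. This proves the claim, and (L2) is a special case.

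*(4) The generic rank.* Let $T$ be any family of bispaces indexed by $X$. Apply Theorem 10 to the spaces $V=\bigoplus_xT_x^L$ and $W=\bigoplus_xT_x^R$, with one form

$$B_{xx'}(u,w)=\langle u_x,w_{x'}\rangle$$

for each ordered pair $x\not\simeq x'$.

Each form involves only one component of $u$ and one of $w$. If all the forms vanish on $V_0\times W_0$, they still vanish when $V_0$ and $W_0$ are enlarged to the direct sums of their projections onto the components. Pairs of this kind are exactly the representations contained in $T$, so $\nu=m\,\kappa(T)$. We conclude that, for some $t$ and some $A\in\mathcal A_t$,

$$\frac1{mt}\operatorname{rk}\sum_xT_x\otimes D_x\ \ge\ \|T\|-\kappa(T). \tag{6}$$

*(5) Condition (L1).* Fix a message $z$ and a test in $\mathbb F^k$ whose bispaces at the events $(z,x)$ all have rank at least $r$. Shrinking a test cannot raise its score. So we keep only the bispaces $S_x$ at the events $(z,x)$ with $x\in X$, and shrink these until

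$$\dim S_x^L=\dim S_x^R=\operatorname{rk}S_x=r.$$

Put $\delta=\kappa(S)-r$. By step (3), there is an invertible $A$ for which (6) holds both for $T=S$ and for $T=S^\circ$. The first of these inequalities reads

$$\frac1{mt}\operatorname{rk}\sum_xS_x\otimes D_x\ \ge\ 2r-\kappa(S)=r-\delta. \tag{7}$$

Each of the $c-1$ ordinary summands may thus fall short by $\delta$. We show that the remaining summand makes up for all of them.

Since $x'\in\Gamma(x)$ if and only if $x\in\Gamma(x')$, we have

$$\widehat S:=\sum_xS_x\otimes\widehat D_x=\sum_x\Big(\sum_{x'\in\Gamma(x)}S_{x'}\Big)\otimes\big(A^{-\mathsf T}U_x,\ U_x\big).$$

The annihilator of a subspace of the form $\bigoplus_xV_x\otimes U_x$ is $\bigoplus_xV_x^\perp\otimes U_x$. The annihilator of $\bigoplus_xV_x\otimes A^{-\mathsf T}U_x$ is $\bigoplus_xV_x^\perp\otimes AU_x$. Therefore

$$\widehat S^{\perp}=\sum_xS_x^\circ\otimes D_x ,$$

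and this bispace has size $mt\,\|S^\circ\|$. Apply (2) in dimension $kmt$, then (6) for $S^\circ$, and then Lemma 9:

$$\frac1{mt}\operatorname{rk}\widehat S\ \ge\ k-\|S^\circ\|+\big(\|S^\circ\|-\kappa(S^\circ)\big)\ \ge\ r+(h-3)\delta. \tag{8}$$

The bispace $\sum_xS_x\otimes Q^A_{(z,x)}$ is the direct sum of $\widehat S$ and $c-1$ copies of $\sum_xS_x\otimes D_x$. By (7) and (8), the score of $Q^A$ is at least

$$\frac{(c-1)(r-\delta)+r+(h-3)\delta}{c}=r+\frac{h-2-c}{c}\,\delta\ \ge\ r .$$

This proves (L1). ∎

### D. The capacity

We state the result for several fields at once. For a non-empty set $\mathcal F$ of fields, let

$$\mathrm{LIN}_{\mathcal F}=\bigcap_{\mathbb F\in\mathcal F}\mathrm{LIN}_{\mathbb F}.$$

By Proposition 6, this class contains $\mathrm{SR}$ and is closed under wirings.

**Theorem 12.** Let $\mathcal N$ be a channel with input alphabet $X$, let $\Omega=\mathrm{LIN}_{\mathcal F}$, and let

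$$h=\inf_{\mathbb F\in\mathcal F}\mathcal H_f(G(\mathcal N);\mathbb F).$$

Then, for every $n\ge1$,

$$\left\lfloor\frac{h^n}{(n+1)^{|X|}}\right\rfloor-2\ \le\ c_0^\Omega(\mathcal N^{\otimes n})\ \le\ h^n,$$

and consequently

$$C_0^\Omega(\mathcal N)=\log h .$$

If $G(\mathcal N)$ is vertex-transitive, then also

$$\lfloor h\rfloor-2\le c_0^\Omega(\mathcal N)\le\lfloor h\rfloor .$$

**Proof.** Write $G=G(\mathcal N)$. The upper bounds follow from Proposition 7 and the multiplicativity of $\mathcal H_f$.

Let $c$ be the claimed lower bound for $n$ uses. One message can always be sent, so assume $c\ge2$. Partition $X^n$ into its at most $(n+1)^{|X|}$ type classes. Permutations of the coordinates show that each type class induces a vertex-transitive subgraph of $G^{\otimes n}$.

Fix $\mathbb F\in\mathcal F$. Representations of these subgraphs can be brought to a common rank by taking direct sums of copies. Placing them in mutually orthogonal coordinate subspaces then gives a representation of $G^{\otimes n}$. So the values of $\mathcal H_f(\,\cdot\,;\mathbb F)$ on the subgraphs sum to at least

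$$\mathcal H_f(G^{\otimes n};\mathbb F)=\mathcal H_f(G;\mathbb F)^n\ge h^n .$$

One of these values is therefore at least $c+2$. By Proposition 11, list correlations for $(G^{\otimes n},c)$ exist and all lie in $\mathrm{LIN}_{\mathbb F}$. As this holds for every $\mathbb F\in\mathcal F$, they lie in $\Omega$, and they give codes with $c$ messages.

The capacity formula follows on letting $n\to\infty$. If $G$ is vertex-transitive, apply Proposition 11 to $G$ itself, with $c=\lfloor h\rfloor-2$ whenever this is at least 2. ∎

## V. Which bounds are capacities

### A. Separations

The new capacities are not ordered with respect to the entanglement-assisted one. For the pentagon channel, $\mathcal H_f(C_5;\mathbb F)=5/2$ over every field [10]. Each $\mathrm{LIN}_{\mathbb F}$ therefore attains the full non-signalling capacity $\log\frac52$. Entanglement, which obeys the Lovász bound [4], leaves the capacity at $\log\sqrt5$.

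In the other direction, Leung et al. [18] give a channel with $C_0^{\mathrm{SE}}=\log9$ whose unassisted capacity is $\log7$, matching Haemers' bound over $\mathbb F_2$. For that channel $\mathrm{LIN}_{\mathbb F_2}$ gives no gain.

The classes also differ among themselves.

**Corollary 13.** There is a continuum of convex, wiring-closed classes of correlations whose zero-error capacities are pairwise distinct as functions of the channel.

**Proof.** Bukh and Cox [10] show that for each prime $p$ there is a graph $G_p$ with $\mathcal H_f(G_p;\mathbb F_p)<\frac12\mathcal H_f(G_p;\mathbb F)$ for every field $\mathbb F$ of characteristic other than $p$. Every graph is the confusability graph of a channel. By Theorem 12, the $\mathrm{LIN}_{\mathcal F}$-assisted capacity of a channel with graph $G_p$ reveals whether a non-empty set $\mathcal F$ of finite prime fields contains $\mathbb F_p$. Distinct sets thus give distinct capacities. ∎

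### B. An obstruction

The natural candidates for capacity formulas are the points of Zuiddam's *asymptotic spectrum of graphs* [19]. These are the non-negative graph parameters $f$ that are additive under disjoint union, multiplicative under the strong product, equal to 1 on a single vertex, and monotone. Monotone means that $f(K)\le f(G)$ whenever there is a homomorphism from the complement of $K$ to the complement of $G$. The Lovász number, the fractional clique cover number and the fractional Haemers bounds are all spectral points [19].

Vrana [20, Theorems 1.1 and 1.2, Proposition 3.4] associates to each spectral point $f$ a function $F(G,p)$ of a graph and a distribution on its vertices. We need the following facts.

- The map $f\mapsto F$ is a bijection onto a convex set, and $\log f(G)=\max_pF(G,p)$.
- $F(G,\cdot)$ is concave and invariant under automorphisms. For vertex-transitive $G$, the maximum is therefore attained at the uniform distribution.
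- $F(G,p)$ is a limit of values of $\frac1n\log f$ on type classes of $G^{\otimes n}$. Hence $f$ is determined by its values on vertex-transitive graphs.

Call $f$ *extreme* if $F$ is an extreme point of this convex set.

The graph in the next proof is the complement of a categorical product. Simonyi [21] related such products to the asymptotic spectrum, and Zeiss [22] has applied Vrana's parametrisation to them in his study of their unassisted Shannon capacity.

**Theorem 14.** Let $f$ be a spectral point. Suppose that some class $\Omega$, closed under products, has $C_0^\Omega(\mathcal N)=\log f(G(\mathcal N))$ for every channel $\mathcal N$. Then $f$ is extreme.

**Proof.** Suppose instead that $F=(1-\theta)F_0+\theta F_1$, where $0<\theta<1$ and the corresponding spectral points $f_0,f_1$ are distinct. By the facts above,

$$f(K)\le f_0(K)^{1-\theta}f_1(K)^\theta \tag{9}$$

for every graph $K$, with equality if $K$ is vertex-transitive. Moreover, $f_0$ and $f_1$ differ on some vertex-transitive graph $G$. Exchanging their roles if necessary, we have $f_0(G)<f(G)$.

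Let $\mathcal N$ have confusability graph $G$ and input alphabet $X$. Since $C_0^\Omega(\mathcal N)=\log f(G)$, for large $n$ there is a code in $\Omega$ for $\mathcal N^{\otimes n}$ with $c>f_0(G)^n$ messages.

Define a new channel $\mathcal N'$ with inputs $(z,x)\in[c]\times X^n$. With probability $1/2$ it outputs $z$. Otherwise it outputs, in a disjoint alphabet, the result of sending $x$ through $\mathcal N^{\otimes n}$. The same code sends $c$ messages through $\mathcal N'$: Alice inputs her message together with her output from the correlation, and Bob either reads the message or decodes it as before. Writing $K=G(\mathcal N')$, we obtain $f(K)\ge c$.

In $K$, two inputs $(z,x)$ and $(z',x')$ are non-confusable exactly when $z\ne z'$ and $x\not\simeq x'$. Both coordinate projections are therefore homomorphisms between complements. Monotonicity gives $f_0(K)\le f_0(G)^n<c$ and $f_1(K)\le c$. By (9), $f(K)<c$, which is a contradiction. ∎

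For example, the midpoint of the Lovász number and the fractional clique cover number in Vrana's parametrisation is an additive, multiplicative upper bound on the Shannon capacity of graphs. By Theorem 14, no product-closed class has it as a capacity.

Together, Theorems 12 and 14 give a statement purely about graphs.

**Corollary 15.** For every field $\mathbb F$, the fractional Haemers bound $\mathcal H_f(\,\cdot\,;\mathbb F)$ is an extreme point of the asymptotic spectrum of graphs. ∎

## VI. Conclusion

We have placed a family of assisted capacities between the unassisted and the non-signalling ones. For a channel with confusability graph $G$, and for $\mathbb F\in\mathcal F$,

$$C_0^{\mathrm{SR}}\ \le\ C_0^{\mathrm{LIN}_{\mathcal F}}=\log\inf_{\mathbb K\in\mathcal F}\mathcal H_f(G;\mathbb K)\ \le\ C_0^{\mathrm{LIN}_{\mathbb F}}=\log\mathcal H_f(G;\mathbb F)\ \le\ C_0^{\mathrm{NS}} .$$

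We have not classified all the functions that occur as capacities. The main question left open is the converse of Theorem 14: is every extreme spectral point the capacity of a wiring-closed class? A positive answer would express the unassisted zero-error capacity as a minimum of additive assisted ones.

Our single-use lower bound requires vertex-transitivity and may lose two messages. We do not know the exact value of $c_0^{\mathrm{LIN}_{\mathbb F}}$.

Finally, membership of $\mathrm{LIN}_{\mathbb F}$ depends only on which probabilities vanish. The class contains every correlation of full support, so it is not topologically closed. We do not know whether the same capacities can be obtained from classes closed under both wirings and limits.

## Appendix: Notations

- $[c]$: the set $\{1,\dots,c\}$.
- $G(\mathcal N)$: the confusability graph of $\mathcal N$.
- $x\simeq x'$: the vertices are equal or adjacent.
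- $\Gamma(x)$: the set of $x'$ with $x'\not\simeq x$.
- $c_0^\Omega$, $C_0^\Omega$: the one-shot and asymptotic zero-error capacities assisted by $\Omega$.
- $\mathcal H_f(G;\mathbb F)$: the fractional Haemers bound.
- $e\bowtie e'$: some input of Bob's distinguishes the two events perfectly.
- $\operatorname{rk}S$, $\|S\|$: the rank and size of a bispace, or their averages over a family indexed by vertices.
- $\sigma(Q,S)$: the score of the model $Q$ on the test $S$.
- $\kappa(S)$: the largest average size of a representation contained in $S$.
- $S^\circ_x$: the largest bispace orthogonal to $S_{x'}$ for all $x'\in\Gamma(x)$.
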